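# The Limits of Variance Reduction for Langevin Dynamics Based Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Chen, Zou and Gu (2018) asked whether variance reduction can be universally better than gradient Langevin dynamics (GLD) for nonconvex finite-sum optimization. We show that the temperature decides the answer. Consider $K$ steps of GLD with step size $\eta\le 1/M$ and inverse temperature $\beta$, applied to an average of $n$ functions that are $M$-smooth. Let $\Delta$ bound the initial optimality gap, and put $T=\eta MK$.

At low temperature the answer is no. There are dissipative objectives in dimension $O(\log nK)$ on which GLD finds an almost global minimizer, while every randomized algorithm needs $\Omega(nK)$ component queries. More generally, let $T$ and $\beta\Delta$ be at least logarithmic, and suppose that $\eta M\le n^{-1/2}$ or $\beta\Delta\ge\eta MT$. Then, in logarithmic dimension, the number of queries needed to succeed wherever GLD succeeds is
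$$\tilde\Theta\Big(\min\big\{nK,\ n+(nT)^{2/3}(\beta\Delta)^{1/3}+\sqrt n\,T\big\}\Big).$$
The upper bound comes from a corrected form of SVRG-LD that reproduces the law of the whole GLD trajectory, in any dimension and with no mixing assumption.

## 1 Introduction

This paper concerns the global minimization of an average of smooth, possibly nonconvex functions,
$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x).\tag{1.1}$$
If a stationary point is enough, full gradients are wasteful. SVRG replaces the factor $n$ in the cost of gradient descent by $n^{2/3}$ [1, 17], and recursive or nested estimators reduce it to about $n^{1/2}$ [7, 22]. For global minimization, a standard tool is the Langevin diffusion
$$dX(t)=-\nabla F(X(t))\,dt+\sqrt{2/\beta}\,dB(t),\tag{1.2}$$
whose invariant law $\pi\propto e^{-\beta F}$ favors the global minimizers.

Raginsky et al. [16] gave non-asymptotic optimization guarantees for discretizations of (1.2). Xu et al. [20] compared the full-gradient scheme GLD with its variance reduced version SVRG-LD [6]. Their bounds favor SVRG-LD only for some values of $n$ and the precision, and they ended by asking whether it can be universally better. Sharper upper bounds have appeared since [10, 14, 23]. However, on a given objective GLD may be far faster than its worst-case bound. We therefore take the word "universally" literally:

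*How many component gradients does an algorithm need in order to succeed on every objective on which $K$ steps of GLD succeed?*

### 1.1 Our Contributions

- **No universal speedup at low temperature.** Let $\beta_c=nK/(\eta^2M^2\Delta)$. When $\beta$ exceeds $\beta_c$ by a polylogarithmic factor, $\Omega(nK)$ queries are necessary. This holds for all randomized algorithms, and for gradient descent in place of GLD.
- **A cube-root law at higher temperatures.** While descent dominates diffusion, the best universal speedup in logarithmic dimension is $\tilde\Theta((\beta_c/\beta)^{1/3})$. For $\eta=1/M$ and $\beta\Delta=K$, the optimal cost is $\tilde\Theta(n+n^{2/3}K)$. So SVRG's exponent $2/3$, which is suboptimal for stationary points, cannot be improved here.
- **A matching algorithm.** We correct SVRG-LD by rejection sampling, so that its trajectory is within total variation $\delta$ of the GLD trajectory. For fixed $T$, its gradient complexity is polylogarithmic in $1/\delta$ and $1/\eta$.

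### 1.2 Additional Related Work

Under a log-Sobolev inequality with condition number $\varkappa$, Kinoshita and Suzuki [10] showed that SVRG-LD reaches KL error $\epsilon$ with $\tilde O((n+d\sqrt n/\epsilon)\varkappa^2)$ gradients. High-accuracy finite-sum samplers were given by Lee et al. [12] and Chen et al. [3]. The latter need $\tilde O(n+\varkappa(\sqrt{nd}+n^{2/3}d^{1/3}))$ gradients when the initial Rényi divergence is $\tilde O(d)$. These results concern sampling from $\pi$, and they do not show that a term $n^{2/3}$ is ever necessary.

Our algorithm uses rejection sampling on path space [2], in the first-order form developed in [3, 4]. Its nested reference points resemble those of [22]. Its analysis uses the forward-backward martingale decomposition [13, 15]. What we add is a simulation of the GLD chain itself, at a cost in which the initial gap is charged only once over the whole run.

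The finite-sum lower bounds of [19, 21] concern convex objectives or stationary points. Hiding a path in an objective is a classical device [18], and storing bits in switched potential wells goes back to Landauer [11]. An exponent $2/3$ also appears in the randomized complexity of Lipschitz initial value problems [8]. Here the hidden path must in addition be one that GLD follows, at a prescribed step size and temperature, with no logarithmic loss of speed.

### 1.3 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $|I|$ for the length of an interval, and $F^*=\min F$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $F(0)-F^*\le\Delta$, and
$$h=\eta M\le1,\qquad T=hK,\qquad S=\beta\Delta,\qquad\Lambda=\log(2nK).$$
The notation $\tilde O$ hides powers of $\log(2nK(1+S)/\delta)$ and of
$$\iota=1+\log\frac{1+\beta b/d}{\eta m},$$
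where $m,b$ come from Assumption 3.2.

In the lower bounds, a *query* $(i,x)$ returns $f_i$ on an arbitrarily small neighborhood of $x$. The upper bound uses only $\nabla f_i(x)$.

## 2 Review of Langevin Dynamics Based Algorithms

GLD starts at $X_0=0$ and iterates
$$X_{k+1}=X_k-\eta\nabla F(X_k)+\sqrt{2\eta/\beta}\,\xi_k,\qquad \xi_k\sim N(0,I).\tag{2.1}$$
Thus $K$ steps cost $nK$ component gradients. SVRG-LD computes a full gradient at a snapshot $\tilde Z$ once every $L$ steps. In between, it estimates $\nabla F(Z_k)$ by a mini-batch average of $\nabla f_i(Z_k)-\nabla f_i(\tilde Z)+\nabla F(\tilde Z)$. The estimation error changes the law of the iterates. We now describe a correction.

Rescale $x$ by $\sqrt{\beta M/2}$ and $F$ by $\beta/2$, so that $M=1$, $\beta=2$ and $\eta=h$. Then $X_k=X(kh)$ for the interpolation
$$dX(t)=-\nabla F(X_{\lfloor t/h\rfloor})\,dt+dB(t).\tag{2.2}$$

Within an epoch, measure time from its start, so that $Z_k=Z(kh)$ and $Z_0$ is the snapshot. For each step index $k\ge1$ of the epoch, let $2^\nu$ be the largest power of two dividing $k$. Call $\nu$ the *level* of $k$, and set
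$$k^-=k-2^\nu,\qquad I_k=[kh,(k+2^\nu)h),\qquad r_k=\|Z_k-Z_{k^-}\|,$$
$$v_{k,i}=\nabla f_i(Z_{k^-})-\nabla f_i(Z_k),\qquad \Psi(\mathcal J)=\sum_kr_k|I_k\cap\mathcal J|^{1/2}.$$
Note that $\|v_{k,i}\|\le r_k$.

For a Brownian motion $W$, let $W(I)$ be its increment over $I$. Given an interval $\mathcal J$, draw $k,l$ independently with probabilities $p_k=r_k|I_k\cap\mathcal J|^{1/2}/\Psi(\mathcal J)$. Draw $i,j$ independently and uniformly from $\{1,\dots,n\}$, and put
$$\hat Y=\frac{\langle v_{k,i},W(I_k\cap\mathcal J)\rangle}{p_k}-\frac{|I_k\cap I_l\cap\mathcal J|\,\langle v_{k,i},v_{l,j}\rangle}{2p_kp_l}.\tag{2.3}$$
This costs four component gradients. If $\Psi(\mathcal J)=0$, put $\hat Y=0$.

**Algorithm 1 (Corrected SVRG-LD).** The inputs are an epoch length $L$ and a number $\Gamma\ge1$. Take one GLD step, and split the other $K-1$ steps into epochs of length $L$, the last possibly shorter. In each epoch, compute $\nabla F(Z_0)$, set $u=0$, and repeat the following until the epoch ends.

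1. With a fresh Brownian motion, propose $Z(t)=Z(u)-(t-u)\nabla F(Z_0)+W([u,t])$. Stop at the first time $u'$ at which $\Psi([u,u'])=\Gamma^{-1/2}$ or the epoch ends.
2. Draw a Poisson(4) number of independent copies of $\hat Y$ for $\mathcal J=[u,u']$, and clip each to $[-2,2]$. Each clipped copy independently rejects the proposal with probability $(2-\hat Y)/4$.
3. If no copy rejects, accept the *block* $[u,u']$ and set $u=u'$.

If $nK$ blocks have been accepted in total, finish the run of (2.2) with full gradients.

For $t\le(k+1)h$, the quantity $\Psi([u,t])$ depends only on $Z_0,\dots,Z_k$. Step 1 therefore needs only finitely many Gaussian increments.

## 3 Main Theory

We use the assumptions of [20].

**Assumption 3.1 (Smoothness).** Each $\nabla f_i$ is $M$-Lipschitz.

**Assumption 3.2 (Dissipative).** For some $m,b>0$ and all $x$, $\langle\nabla F(x),x\rangle\ge m\|x\|^2-b$.

Under these assumptions, [16, Proposition 11] gives
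$$\mathbb E_\pi F-F^*\le\frac d{2\beta}\log\frac{eM(b\beta/d+1)}m.\tag{3.1}$$
(The restriction $\beta\ge2/m$ made there is removed by rescaling $x$.) As in [20], a random point $\hat X$ is an *almost minimizer up to precision $\epsilon$* if $\mathbb EF(\hat X)-\mathbb E_\pi F\le\epsilon$.

**Definition 3.3.** Fix $n,M,\Delta,\eta,\beta,K$. Consider a family of instances that satisfy Assumptions 3.1 and 3.2 with common constants and have $F(0)-F^*\le\Delta$. The family is *$Q$-hard* if the following hold for some $\epsilon>0$.

1. Every instance has $\mathbb EF(X_K)-F^*\le\epsilon$ and $\mathbb E_\pi F-F^*\le\epsilon/2$.
2. For every randomized algorithm making at most $Q$ queries, there is an instance on which its output satisfies $\mathbb P(F(\hat X)-F^*\ge4\epsilon)\ge1/2$.

The algorithm may know the family. On a $Q$-hard family, GLD returns an almost minimizer up to precision $\epsilon$, and no algorithm with $Q$ queries always does so.

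**Theorem 3.4 (Lower bound, descent regime).** Let
$$Q=\min\big\{nK,\ (nT/\Lambda)^{2/3}S^{1/3}\big\}.$$
If $T\ge C\Lambda$, $S\ge C\Lambda^2T/\sqrt n$ and $Q\ge C\Lambda n$, then there is a $cQ$-hard family in dimension $d\le C\Lambda$.

**Corollary 3.5 (No universal speedup).** If $T\ge C\Lambda$ and $\beta\ge C\Lambda^2\beta_c$, then there is a $cnK$-hard family in dimension $d\le C\Lambda$. The same holds for gradient descent ($\beta=\infty$), with the condition on $\pi$ omitted.

**Remark 3.6.** The corollary applies to SGLD and SVRG-LD with any tuning, including any temperature of their own. The hard family depends on the parameters of the GLD run to be matched. We do not claim that GLD is minimax optimal over all smooth dissipative objectives.

For long runs at a fixed temperature, a different obstruction takes over.

**Theorem 3.7 (Lower bound, diffusive regime).** If $S\ge C\Lambda$ and $T\ge C\Lambda^3\sqrt n$, then there is a $c\sqrt n\,T/\Lambda^3$-hard family in dimension three.

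**Theorem 3.8 (Corrected SVRG-LD).** Let Assumptions 3.1 and 3.2 hold, and let $\delta\in(0,1)$. For suitable $L$ and $\Gamma$, Algorithm 1 outputs a trajectory whose law is within total variation $\delta$ of that of $(X_1,\dots,X_K)$. Its expected number of component gradients is
$$\min\Big\{O(nK),\ \tilde O\big(n+(nT)^{2/3}(S+hTd)^{1/3}+\sqrt{nd}\,T\big)\Big\}.$$

**Remark 3.9.** Every high-probability guarantee for GLD therefore transfers to Algorithm 1. For $d\le n$, the speedup is at least of order $\min\{K,\,(\beta_c/\beta)^{1/3},\,(n/d)^{1/3}/h\}$, up to logarithms. Only gradient evaluations are counted, and the algorithm still generates all $K$ iterates.

**Corollary 3.10 (Optimal gradient complexity).** Let $T,S\ge C\Lambda$, and suppose that $h\le n^{-1/2}$ or $S\ge hT$. Among families with $d,\iota\le C\log(2nKS)$, the largest $Q$ for which a $Q$-hard family exists is
$$\tilde\Theta\Big(\min\big\{nK,\ n+(nT)^{2/3}S^{1/3}+\sqrt n\,T\big\}\Big).$$

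Table 1: Cost of matching $K$ steps of GLD under Corollary 3.10, up to logarithms.

| Regime | GLD | Optimal cost |
|---|---|---|
| $S\lesssim T/\sqrt n$ | $nK$ | $n+\sqrt n\,T$ |
| $S\gtrsim T/\sqrt n$ and $\beta\lesssim\beta_c$ | $nK$ | $n+nK(\beta/\beta_c)^{1/3}$ |
| $\beta\gtrsim\beta_c$ | $nK$ | $nK$ |

## 4 Proof Sketch of the Main Results

### 4.1 Roadmap of the Proof

For Theorem 3.4 we make GLD compute a sequence of majority votes. One coordinate is a clock that slides down a slope, and the others store bits. At each stage, the stored bits select a set of coins distributed among the components. The average of these coins pushes a free coordinate slightly to one side, and a double well amplifies the push into a new bit. The last bits locate the global minimum. Amplification takes logarithmically many stages, so we overlap it with the following votes.

**Parameters.** We choose constants in this order: $\kappa$ small, $C_2$ large, $\zeta$ small, $C_1$ large, and finally the constants $C,c$ of Theorem 3.4. Put
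$$L=\max\Big\{4,\Big\lceil\frac{C_1}h\Big(\frac{nT\Lambda^2}S\Big)^{1/3}\Big\rceil\Big\},\qquad s=\min\Big\{\frac h2,\frac1L\Big\},\qquad a=Ls,\qquad\tau=\frac h{2s},$$
$$P=\lfloor1/a\rfloor,\qquad N=nP,\qquad J=\lfloor sK/12\rfloor,\qquad w=\lceil C_2\Lambda\rceil,\qquad\mu=\kappa\Lambda^{-1/2}.$$
Let $g$ be the least integer that is at least $\sqrt N$ and has the parity of $N$, so $g\le\min\{N,3\sqrt N\}$. If $\tau>1$, then $a=P=1$. We have $nK/L\asymp Q$, $sK=\min\{T/2,K/L\}$ and $\tau=\max\{1,Lh/2\}$. The hypotheses of Theorem 3.4 thus give
$$1\le\tau\le2\sqrt n,\qquad J\ge2w+6,\qquad cQ\le NJ\le nK.\tag{4.1}$$

**The hidden path.** For $0\le j\le J$, let $A_j=\{i\ge0:j-2w\le i<j-w\}$. A *node* of layer $j$ is a pair $(j,v)$ with $v\in\{\pm1\}^{A_j}$. Independently, each node with $j<J$ receives a uniform sign $\theta_{j,v}$ and $N$ coins
$$\omega_{j,v,p,i}\in\{\pm1\},\qquad 0\le p<P,\quad 1\le i\le n,$$
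which are uniform subject to having sum $\theta_{j,v}g$. Define recursively
$$v_j=(u_i)_{i\in A_j},\qquad u_j=\theta_{j,v_j}.$$
Call the coins *regular* if $|\sum_{p'\le p}\sum_i\omega_{j,v_j,p',i}|\le5\sqrt\Lambda\,g$ for all $j<J$ and $p<P$.

**The objective.** Write $y=(t,z)\in\mathbb R\times\mathbb R^{3w+1}$, with the indices of $z$ read modulo $3w+1$. In stage $j\in\{0,\dots,J\}$, each coordinate of $z$ has one of three modes:

- $z_j$ is *free* if $j<J$, with potential $0$;
- $z_i$ is *held* for $\max\{0,j-2w\}\le i<j$, with potential $1+\cos(\pi z_i)$;
- every other coordinate is *erased*, with potential $1-\cos(\pi z_i/2)$.

Before stage 0, all coordinates are erased. Let $U(t,z)$ be the sum of the current potentials. On $t\in[5j+1,5j+2]$, it passes from the modes of stage $j-1$ to those of stage $j$, by a convex combination with a fixed smooth weight. Elsewhere $\partial_tU=0$.

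Let $t_*=5J+6$. Set $V_0(t)=t_*-t-\frac12$ for $t\le t_*-1$, and $V_0(t)=\frac12(t-t_*)^2$ otherwise. Put
$$V(t,z)=V_0(t)+\tfrac12(-t-1)_+^2+\tfrac12\sum_i(|z_i|-2)_+^2.$$
Fix three smooth, compactly supported functions:

- $\varphi$ takes values in $[0,1]$, is supported in $(0,1)$, and equals 1 on $[\frac14,\frac34]$;
- $\psi(x)=x$ on $[-1,1]$;
- $\chi(x)$ is a nonincreasing function of $\|x\|$, equal to 1 for $\|x\|\le\frac14$ and to 0 for $\|x\|\ge\frac12$.

We take $\chi=1$ on the empty vector. The components are
$$\begin{aligned}G_i(t,z)={}&V(t,z)+\kappa U(t,z)-\kappa\,\chi(t-t_*)\,\chi(z_{A_J}-v_J)\\&-\mu\tau a^2\sum_{j<J}\sum_{v,p}\omega_{j,v,p,i}\;\varphi\Big(\frac{t-5j-3}a-p\Big)\,\psi\Big(\frac{z_j}a\Big)\,\chi(z_{A_j}-v).\end{aligned}\tag{4.2}$$
We call the third term the *well* and the terms in the second line the *votes*. Let $G=\frac1n\sum_iG_i$.

Finally set $f_i(x)=E_0G_i(x/\ell)$, where $E_0=\Delta/(6J)$ and $\ell^2=\eta E_0/s$. In the variable $y=x/\ell$, GLD becomes
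$$y_{k+1}=y_k-s\nabla G(y_k)+\sigma\sqrt s\,\xi_k,\qquad\sigma^2=\frac{12J}S\le\frac T{2\tau S}.\tag{4.3}$$

**Lemma 4.1.** Each $G_i$ is $2\tau$-smooth, $G$ is 2-smooth, and $\langle\nabla G(y),y\rangle\ge\|y\|^2/2-CK^2$. Moreover $\min G=-\kappa$, $G(0)+\kappa\le6J$, and $G\ge0$ outside the support of the well.

**Lemma 4.2.** For regular coins, $\mathbb EG(y_K)+\kappa\le\kappa/4$. The mean of $G+\kappa$ under the Gibbs law is at most $\kappa/8$.

**Lemma 4.3.** The coins are regular with probability at least $0.99$. An algorithm with at most $cNJ$ queries outputs a point with $G<0$ with probability at most $0.3$.

**The upper bound.** Three further lemmas, stated in the units of (2.2), control the error of one block, the number of blocks, and the distance that GLD travels.

**Lemma 4.4.** Given the past, producing one block takes $O(1)$ component gradients in expectation. Its law is within total variation $20K\sqrt n\,e^{-\Gamma/8}$ of the law of (2.2) stopped by the same rule.

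**Lemma 4.5.** Suppose there are at most $\Gamma$ levels, and let $\alpha_k=\Gamma^{3/2}r_k|I_k|^{1/2}$. Then an epoch contains at most $1+\sum_k(3\alpha_k+9\alpha_k^2)$ blocks.

**Lemma 4.6.** Let $\bar S=2S+2hTd+d\iota$. Consider intervals $[u,u']\subset[h,T]$ with disjoint interiors, endpoints in $h\mathbb Z$, and common length $\lambda$. Then
$$\sum\mathbb E\|X(u')-X(u)\|^2\le2Td+2\lambda\bar S.$$

### 4.2 Proof of Theorems 3.4 and 3.8

*Proof of Theorem 3.4.* Take the instances with regular coins, and let $\epsilon=\kappa E_0/4$. By Lemma 4.1, the $f_i$ have smoothness $2\tau E_0/\ell^2=M$, the average is dissipative, and $F(0)-F^*\le\Delta$. Lemma 4.2 gives the first condition of Definition 3.3.

By Lemma 4.3 and (4.1), an algorithm with $cQ$ queries has a regular instance on which it reaches $G<0$ with probability at most $0.3/0.99<1/2$. At all other points, $F-F^*\ge4\epsilon$. ∎

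*Proof of Theorem 3.8.* Take $\Gamma=C\log(2nK/\delta)$. There are at most $nK$ blocks. Coupling them one at a time by Lemma 4.4 bounds the total variation error by $\delta/(nK)$. The expected cost is $O(nK)$ for every $L$.

Let $\mathcal B$ be the number of blocks into which the stopping rule cuts a trajectory. Apart from the first step and the snapshots, the expected cost is $O(\mathbb E\min\{\mathcal B,nK\})$. This includes the fallback to full gradients. Evaluating this expectation under the exact GLD law changes it by at most 1.

Let $\lambda=Lh$ and $\lambda_\nu=2^\nu h\le\lambda$. Over all epochs, the intervals $[k^-h,kh]$ of level $\nu$ have disjoint interiors, and there are at most $T/\lambda_\nu$ of them. Lemma 4.6 and Cauchy–Schwarz give, for sums over level $\nu$,
$$\mathbb E\sum\alpha_k^2\le2\Gamma^3(Td\lambda_\nu+\lambda_\nu^2\bar S),\qquad\mathbb E\sum\alpha_k\le\Gamma^{3/2}\sqrt{2T(Td+\lambda_\nu\bar S)}.$$
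Sum over levels, use $\sqrt{T\lambda\bar S}\le T/\lambda+\lambda^2\bar S$, and apply Lemma 4.5. The total expected cost is at most
$$C\Gamma^3\big(n+nT/\lambda+T\sqrt d+Td\lambda+\lambda^2\bar S\big).$$

Put $\lambda_*=\min\{\sqrt{n/d},(nT/\bar S)^{1/3}\}$ and $L=\max\{1,\lfloor\lambda_*/h\rfloor\}$. If $\lambda_*<h$, the cost is $O(nK)=O(nT/\lambda_*)$. In both cases it is
$$O\big(\Gamma^3(n+\sqrt{nd}\,T+(nT)^{2/3}\bar S^{1/3})\big).$$
Finally, $(nT)^{2/3}(d\iota)^{1/3}\le\iota^{1/3}(n+\sqrt{nd}\,T)$. ∎

Theorem 3.7 uses a separate construction, given in Appendix C.

## 5 Conclusions and Future Work

How much variance reduction can universally gain over GLD depends on the available descent, measured in units of the temperature. As this quantity grows, the optimal dependence on $n$ passes from $n^{1/2}$ through $n^{2/3}$ to $n$. Two cases remain open. For long runs with large steps, where $h>n^{-1/2}$ and $S<hT$, our bounds differ by up to a factor $(h\sqrt n)^{1/3}$. We have also not determined the optimal dependence on the dimension.

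## Appendix A Proof of Corollaries

*Proof of Corollary 3.5.* The hypothesis says that $S\ge C\Lambda^2nK/h^2$. Hence $Q=nK$, and all the conditions of Theorem 3.4 hold. For gradient descent, the same proof applies with $L=4$ and $\sigma=0$. ∎

*Proof of Corollary 3.10.* For the upper bound, run Algorithm 1 with $\delta=1/10$, and stop it at ten times its expected cost bound. Under the first condition of Definition 3.3, Markov's inequality gives
$$\mathbb P(F(\hat X)-F^*\ge4\epsilon)\le\tfrac14+\tfrac1{10}+\tfrac1{10}<\tfrac12.$$
Either hypothesis on $h$ makes $(nT)^{2/3}(hT)^{1/3}$ at most one of the other terms.

For the lower bound, we first give an $n/10$-hard family. In $\mathbb R^2$, let
$$f_i(x)=\tfrac M2\|x\|^2-nM\mathbf 1\{i=i_*\}\langle x_*,x\rangle,$$
where $i_*$ is uniform and $x_*$ is uniform on $\sqrt{2\Delta/M}\,\{\pm e_1,\pm e_2\}$. GLD has error at most $\Delta e^{-2T}+2/\beta$, and the Gibbs error is $1/\beta$. With $n/10$ queries, $i_*$ is found with probability at most $1/10$. The four possible sets $\{F-F^*<\Delta/2\}$ are disjoint. So $\epsilon=\Delta/8$ works.

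This settles the case $(nT)^{2/3}S^{1/3}+\sqrt n\,T\le C'\Lambda^4n$, where $C'$ is a large constant. Otherwise, Theorem 3.4 applies if $S\ge C\Lambda^2T/\sqrt n$, and Theorem 3.7 applies if not. Each gives the dominant term up to logarithms. All three families have $\iota=O(\log(2nKS))$, by their dissipativity constants and the invariance of $\iota$ under rescaling. ∎

## Appendix B Proof of Technical Lemmas

### B.1 Proof of Lemma 4.1

The function $V$ is convex and 1-smooth. At most three coordinates change mode at any time. Hence $\partial_tU$ and the operator norm of $\nabla^2U$ are bounded by absolute constants. The same is true of the first two derivatives of $\chi$, in every dimension. The votes have disjoint supports, and each has Hessian $O(\mu\tau)$ because $a\le1$. So $G_i$ is $(1+C\kappa\tau)$-smooth.

Write $\bar\omega_{j,v,p}=\frac1n\sum_i\omega_{j,v,p,i}$. If $\tau>1$, then $P=1$ and $|\bar\omega|=g/n\le3/\sqrt n$. In all cases, (4.1) gives
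$$\tau|\bar\omega_{j,v,p}|\le6.\tag{B.1}$$
Thus $G$ is $(1+C\kappa)$-smooth, $|\partial_t(G-V)|\le C\kappa$, and $\|\nabla(G-V)\|\le C\sqrt d$. It follows that $\|\nabla G(y)-y\|\le C(J+\sqrt d)\le CK$, which gives dissipativity.

Both $V$ and $U$ are nonnegative. The averaged votes have size $O(\kappa)$ and are supported where $V\ge6$. Hence $G\ge0$ outside the well, and $G\ge-\kappa$ everywhere. Equality holds at the point $y_*$ with $t=t_*$, with $z_i=u_i$ for the coordinates held in stage $J$, and with all other coordinates zero. Finally, $G(0)=5J+\frac{11}2$. ∎

### B.2 Proof of Lemma 4.2

Define the signal size and the noise tolerance by
$$\gamma=\mu\tau a^2g/n,\qquad\rho=\zeta\gamma.$$
Since $1/(2a)\le P\le1/a$, we have
$$\mu\tau a^{3/2}/\sqrt{2n}\le\gamma\le6\mu a.\tag{B.2}$$
The *duration* of $k$ steps is $sk$. Let $\mathcal E$ be the event that, over every window of duration at most 7, the accumulated noise in each coordinate has absolute value at most $\rho$. By (4.3), (B.2) and $\tau a=Lh/2$,
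$$\frac{\rho^2}{\sigma^2}\ge\frac{\zeta^2\kappa^2(\tau a)^3S}{nT\Lambda}\ge\frac{\zeta^2\kappa^2C_1^3}8\Lambda.\tag{B.3}$$
So $\mathbb P(\mathcal E^c)\le2dK^2e^{-\rho^2/(14\sigma^2)}\le K^{-10}$ for large $C_1$. Steps 1–4 take place on $\mathcal E$.

**Step 1: the clock.** For $-1\le t\le t_*-1$ and every $z$, the clock drift $-\partial_tG$ lies in $[0.9,1.1]$. In this range the clock never retreats by more than $\rho$, and one step advances it by less than $0.3$.

Let $k_j$ and $k_j'$ be the first indices at which it reaches $5j$ and $5j+2.5$. Stage $j$ runs from $k_j$ to $k_{j+1}$ and has duration between 4 and 7. On $[k_j,k'_j)$ the modes switch and no vote is active. On $[k'_j,k_{j+1})$ the modes are fixed, and only votes of layer $j$ can be active. After $k_{J+1}$, we divide the remaining steps into stages of $\lceil4/s\rceil$ steps.

**Step 2: erasing and holding.** Suppose for now that
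$$\|z_{A_j}-v_j\|\le\tfrac14\quad\text{during stage }j,\tag{B.4}$$
with $j$ replaced by $J$ in later stages. The relevant factor $\chi$ then equals 1 and has zero gradient. So each coordinate of $z$ moves only under $V+\kappa U$, except for $z_j$ on $[k_j',k_{j+1})$.

Over one stage, compare such a coordinate with the noiseless recursion that has the same starting point and uses the same clock values. The drift is 2-Lipschitz, so by Gronwall's inequality the two differ by at most $\rho'=e^{14}\rho$. For small $\kappa$, a noiseless stage within $[-2,2]$ moves the coordinate by at most $1/4$ and never crosses a zero of the drift.

The erased drift is $-\frac{\kappa\pi}2\sin\frac{\pi z}2$, and the held drift is $\kappa\pi\sin\pi z$. Hence there is $q=q(\kappa)<1$ such that a noiseless stage with no change of mode acts as follows, for either sign $u$:

- if the coordinate is erased and $|z|\le3/2$, then $|z|$ is multiplied by at most $q$;
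- if it is held and $0<uz\le1/4$, then $uz$ is multiplied by at least $1/q$;
- if it is held and $|z-u|\le3/4$, then $|z-u|$ is multiplied by at most $q$.

These changes are monotone within the stage. Without noise, $|z|$ does not increase in a switch from erased to free. In a switch from free to held, a value $uz\in(0,1]$ does not decrease and stays at most 1. A coordinate that starts near $\pm1$ stays in $[-\frac32,\frac32]$ in a switch from held to erased.

For small $\zeta$, we have $x/q-\rho'\ge x/\sqrt q$ whenever $x\ge\gamma/10$. Also $a\ge1/K$ and $\zeta\ge1/K$, so (B.2) gives $\log(1/\rho)=O(\Lambda)$, with a constant depending only on $\kappa$. Thus, for large $C_2$, iterating the three estimates for $w-1$ stages gives a constant $C_3=C_3(\kappa)$ with the following properties.

(a) A coordinate that has been erased for $w$ stages, or since the start, is within $C_3\rho$ of 0. It remains so until its vote begins.

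(b) If $\gamma/8\le u_jz_j\le2\gamma$ at index $k_{j+1}$, then $|z_j-u_j|\le C_3\rho$ from stage $j+w+1$ on, for as long as it is held.

We have $d=O(\Lambda)$ and $\gamma\le6\kappa\Lambda^{-1/2}$. So we can choose $\zeta$ such that
$$(C_3+2)\rho\le\gamma/100,\qquad dC_3^2\rho^2\le\kappa/8.\tag{B.5}$$

**Step 3: one vote.** Let $j<J$, assume (B.4), and write $x_k$ for the value of $z_j$ at index $k\in[k'_j,k_{j+1}]$. By (a), it starts within $C_3\rho$ of 0. By (B.1), its drift is $O(\mu a)$. So $|x_k|\le a$ throughout, and $\psi$ acts as the identity. The updates are therefore
$$x_{k+1}=x_k+sD(t_k)+\text{noise},\qquad t_{k+1}=t_k+s+sD'(t_k)x_k+\text{noise},$$
where
$$D(t)=\mu\tau a\sum_p\bar\omega_{j,v_j,p}\,\varphi\Big(\frac{t-5j-3}a-p\Big),\qquad|D'|\le C\mu.$$

Define the ideal clock $t_k^\circ=t_{k'_j}+s(k-k_j')$ and the ideal position $x_k^\circ=\sum_{k_j'\le l<k}sD(t_l^\circ)$. Along the ideal clock, the argument of $\varphi$ advances by exactly $1/L$ per step. Each bump therefore has the same Riemann sum $s\sum_l\varphi(\cdot)=a\vartheta$. Since $L\ge4$, we have $\vartheta\in[\frac14,1]$. Once the ideal clock has passed $5j+4$,
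$$x_k^\circ=\mu\tau a^2\vartheta\sum_p\bar\omega_{j,v_j,p}=u_j\vartheta\gamma.$$
Regularity of the coins gives $\max_k|x_k^\circ|\le5\sqrt\Lambda\,\gamma$.

Let $e_x=\max|x_k-x_k^\circ|$ and $e_t=\max|t_k-t_k^\circ|$. The two updates imply
$$e_t\le C\mu(5\sqrt\Lambda\,\gamma+e_x)+\rho,\qquad e_x\le(C_3+1)\rho+C\mu e_t.$$
Since $\mu^2\sqrt\Lambda\le\kappa^2$, these inequalities and (B.5) give $e_x\le\gamma/8$ and $e_t<1$. So the ideal clock has passed $5j+4$ at index $k_{j+1}$, and
$$\gamma/8\le u_jx_{k_{j+1}}\le2\gamma.$$

This is the hypothesis of (b). Property (b) and (B.5) in turn imply (B.4). Each update uses (B.4) only at the current index, so induction on $k$ establishes all these statements.

**Step 4: the end of the run.** After $k_{J+1}$, the clock drift is 2-Lipschitz and points toward $t_*$. Its size is at least $\min\{1,|t-t_*|\}$. As in Step 2, each stage contracts $|t-t_*|$ up to an error $\rho'$, and the modes stay fixed.

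After $w$ more stages, every coordinate is within $C_3\rho$ of its value at $y_*$, and remains so. The total duration needed is at most $7(J+1+w)\le12J\le sK$. By 2-smoothness and (B.5),
$$G(y_K)+\kappa\le\|y_K-y_*\|^2\le\kappa/8\quad\text{on }\mathcal E.$$

**Step 5: expectations.** By (B.2) and (B.3), $\sigma^2\le\zeta^2/\Lambda^2$. The map $y\mapsto y-s\nabla V(y)$ is nonexpansive and fixes $y_*$, and the rest of the drift is $O(\sqrt d)$. Hence $\mathbb E\|y_K-y_*\|^4\le CK^4d^2\le CK^6$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $CK^{-2}\le\kappa/8$ to $\mathbb E[G(y_K)+\kappa]$.

Finally, (3.1) and Lemma 4.1 bound the Gibbs error by $\frac{d\sigma^2}4\log(CK^2/\sigma^2)$. This is increasing in $\sigma^2$ on the relevant range. It is therefore $O(\zeta^2)$, which is at most $\kappa/8$ for small $\zeta$. ∎

### B.3 Proof of Lemma 4.3

Condition on all the signs, which determine the path. Regularity involves at most $JP\le K$ partial sums, each with mean at most $g$ in absolute value. By Hoeffding's inequality for sampling without replacement [9], each deviates from its mean by more than $4\sqrt{N\Lambda}$ with probability at most $2e^{-8\Lambda}$. A union bound proves the first claim.

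Say that $(t,z)$ *names* the node $(j,v)$ if $\|z_{A_j}-v\|\le1/2$ and one of the following holds:

- $j<J$ and $t\in[5j+3,5j+4]$;
- $j=J$ and $|t-t_*|\le1/2$.

A point names at most one node. Run the algorithm on (4.2) with the well deleted. This run agrees with the true run until a query names $(J,v_J)$. It suffices to bound the probability that a query or the output of the modified run names that node.

In the modified run, each answer is determined by at most one coin, which belongs to the named node. Reveal that coin to the algorithm. Call a node *biased* if the final posterior probability that its sign is $+1$ lies outside $[\frac13,\frac23]$. Unnamed nodes are not biased. By Lemma D.1 and Markov's inequality, for small $c$ there are at most $J/8$ biased nodes, with probability at least $3/4$.

Fix such a transcript. The signs are conditionally independent. There are at least $J/(4w)$ disjoint stretches of $2w$ consecutive layers in $[0,J)$. One of them, say $[j_0,j_0+2w)$, has at most $w/2$ layers that contain a biased node.

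If $(J,v_J)$ is named, there is a first $j\ge j_0+2w$ for which $(j,v_j)$ is named. Fix a named node $(j,v)$, and consider the event that it is this first node. Remove from $A_j$ the layers of the stretch that contain a biased node. At least $w/2$ layers remain.

On our event, for each remaining layer $i$, the node $(i,v_i)$ is not biased and its sign equals the entry of $v$ indexed by $i$. Given the signs of earlier layers, each such requirement has probability at most $2/3$. So the event has probability at most $(2/3)^{w/2}$.

At most $nK+1$ nodes are named, and $(nK+1)(2/3)^{w/2}\le0.01$ for large $C_2$. The success probability is thus at most $0.26$. ∎

### B.4 Proof of Lemma 4.4

Let $\bar v_k=\frac1n\sum_iv_{k,i}$ and $D_t=\sum_k\mathbf 1\{t\in I_k\}\bar v_k$. For $t\in[lh,(l+1)h)$, the indices in this sum are the nonzero terms of $l,l^-,l^{--},\dots$. It telescopes to $D_t=\nabla F(Z_0)-\nabla F(Z_l)$.

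On the proposed block $\mathcal J$, the triangle inequality in $L^2$ gives $\int_{\mathcal J}\|D_t\|^2dt\le\Psi(\mathcal J)^2\le1$. By Girsanov's theorem, the stopped process (2.2) has density $e^Y$ with respect to the stopped proposal, where
$$Y=\int_{\mathcal J}\langle D_t,dW\rangle-\frac12\int_{\mathcal J}\|D_t\|^2dt,\qquad\mathbb Ee^{2Y}\le e.$$
Given the proposal, (2.3) is an unbiased estimator of $Y$.

Let $\bar Y\in[-2,2]$ be the conditional mean of the clipped estimator. Step 2 of the algorithm accepts with probability $e^{\bar Y-2}\ge e^{-4}$. So the expected cost is $O(1)$, and the accepted block has density proportional to $e^{\bar Y}$.

Let $\mathcal G$ be the event that, for all $k$ and $i$,
$$|\langle v_{k,i},W(I_k\cap\mathcal J)\rangle|\le r_k(\Gamma|I_k\cap\mathcal J|)^{1/2}.$$
On $\mathcal G$ we have $|\hat Y|\le\Psi\sqrt\Gamma+\Psi^2/2\le2$, so $\bar Y=Y$.

To bound $\mathbb P(\mathcal G^c)$, note that $v_{k,i}$ is known at the left endpoint $\max\{u,kh\}$ of $I_k\cap\mathcal J$. Split this interval at the last grid time in its closure, or at its left endpoint if there is none. There are at most $K$ possible splitting times. For each fixed one, the first piece is deterministic given the past, and the length of the second piece is known at the splitting time.

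Both inner products are therefore conditionally centered Gaussians. On a piece of length $\lambda$, the absolute value exceeds $r_k\sqrt{\Gamma\lambda/2}$ with probability at most $2e^{-\Gamma/4}$. If neither does, the inequality defining $\mathcal G$ holds. Hence $\mathbb P(\mathcal G^c)\le4nK^2e^{-\Gamma/4}$.

The total variation error is at most
$$\mathbb E|e^{\bar Y}-e^Y|\le e^2\,\mathbb P(\mathcal G^c)+\sqrt{e\,\mathbb P(\mathcal G^c)}\le10\sqrt{\mathbb P(\mathcal G^c)}.\qquad∎$$

### B.5 Proof of Lemma 4.5

Every block $\mathcal J$ but the last has $\Psi(\mathcal J)=\Gamma^{-1/2}$. So some level satisfies
$$\sum_k\alpha_k\big(|I_k\cap\mathcal J|/|I_k|\big)^{1/2}\ge1.$$
The intervals $I_k$ of one level are disjoint, and at most two of them meet $\mathcal J$ without being contained in it. Either the contained intervals together contribute at least $1/3$, or one of the other two does. In both cases,
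$$\sum_k(3\alpha_k+9\alpha_k^2)\,\frac{|I_k\cap\mathcal J|}{|I_k|}\ge1.$$
Summing over the blocks proves the lemma. ∎

### B.6 Proof of Lemma 4.6

Smoothness gives $\mathbb EF(X_{k+1})\le\mathbb EF(X_k)-\frac h2\mathbb E\|\nabla F(X_k)\|^2+\frac{hd}2$. In the present units $F(0)-F^*\le S/2$, so
$$h\sum_{k<K}\mathbb E\|\nabla F(X_k)\|^2\le S+Td.$$
Let $e_t=\nabla F(X(t))-\nabla F(X_{\lfloor t/h\rfloor})$ and $E[u,u']=\int_u^{u'}\mathbb E\|e_t\|^2dt$. During step $k$, we have $\mathbb E\|e_t\|^2\le h^2\mathbb E\|\nabla F(X_k)\|^2+hd$. Hence $E[0,T]\le S+2hTd$.

Let $H_t=\mathrm{KL}(\mathrm{Law}(X(t))\,\|\,\pi)$. The point $X(h)$ is Gaussian with covariance $hI$. Bounding the entropy of $\pi$ by that of a Gaussian gives
$$H_h\le S+hd+\frac d2\log\frac{\mathbb E_\pi\|x\|^2}{hd}\le S+d\iota.$$
The last step uses $\mathbb E_\pi\|x\|^2\le(b+d/\beta)/m$ in the original units. That bound follows from dissipativity and the identity $\mathbb E_\pi\langle\nabla F,x\rangle=d/\beta$.

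Fix one interval $[u,u']$, and define
$$N^\pm=\pm\big(X(u')-X(u)\big)+\int_u^{u'}\nabla F(X(t))\,dt.$$
Since $N^+=B(u')-B(u)+\int_u^{u'}e_t\,dt$, we have
$$\mathbb E\|N^+\|^2\le2\lambda(d+E[u,u']).$$

Let $\mathsf P$ be the law of (2.2) on $[u,u']$, and let $\mathsf Q$ be that of the stationary Langevin diffusion. Girsanov's formula, as in [5], gives $\mathrm{KL}(\mathsf P\|\mathsf Q)=H_u+\frac12E[u,u']$.

The law $\mathsf Q$ is invariant under time reversal. Under $\mathsf Q$, therefore, $N^-$ has law $N(0,\lambda I)$ and is independent of $X(u')\sim\pi$. Apply data processing to the pair $(X(u'),N^-)$, and use superadditivity of KL relative to a product measure. Under $\mathsf P$, this gives
$$\mathrm{KL}\big(\mathrm{Law}(N^-)\,\|\,N(0,\lambda I)\big)\le H_u-H_{u'}+\tfrac12E[u,u'].\tag{B.6}$$
The variational formula for KL, with test function $\|x\|^2/(4\lambda)$, now yields
$$\mathbb E\|N^-\|^2\le\lambda\big(2d+4(H_u-H_{u'})+2E[u,u']\big).$$
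Since $X(u')-X(u)=(N^+-N^-)/2$, we obtain
$$\mathbb E\|X(u')-X(u)\|^2\le2\lambda\big(d+H_u-H_{u'}+E[u,u']\big).$$

The quantity $H_u-H_{u'}+E[u,u']$ is additive over adjacent intervals, and it is nonnegative by (B.6). Its sum over our intervals is thus at most $H_h+E[0,T]\le\bar S$. ∎

## Appendix C Proof of Theorem 3.7

The notation and the constants $C_1,C_2$ in this section are local.

**Construction.** Fix a smooth, radial, nonincreasing $\phi:\mathbb R^3\to[0,1]$ that equals $1-\|y\|^2$ for $\|y\|\le1/2$ and vanishes for $\|y\|\ge1$. For a constant $C_\phi$ large in terms of $\phi$, put
$$A=C_1\Lambda,\qquad\tau=C_\phi A\sqrt n,\qquad s=h/\tau,\qquad R^3=sK/(C_2\Lambda^2).$$
By hypothesis, $R$ exceeds any prescribed constant.

Let $\mathcal V$ be the set of points of $3\mathbb Z^3$ of norm at most $R$. Give each $v\in\mathcal V$ a set of $n$ coins with sum $\theta_vg$, distributed as in Lemma D.1 with $N=n$. Here $\theta_v=1$ for one point $v_*$, and $\theta_v=-1$ for all others. Set
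$$G_i(y)=\frac{\|y\|^2}{2R^2}-A\sum_{v\in\mathcal V}\Big(\frac12+\frac{n\,\omega_{v,i}}{2g}\Big)\phi(y-v).$$
Each $G_i$ is $\tau$-smooth, and their average is $G(y)=\|y\|^2/(2R^2)-A\phi(y-v_*)$.

Let $f_i(x)=\frac2\beta G_i(x/\ell)$ with $\ell^2=2\tau/(\beta M)$. Then $f_i$ is $M$-smooth, $F(0)-F^*\le2A/\beta\le\Delta$, and GLD reads
$$y_{k+1}=y_k-s\nabla G(y_k)+\sqrt s\,\xi_k.$$

We take $\epsilon=A/5$ in the units of $G$. Let $\mathcal D$ be the closed unit ball around $v_*$. Outside $\mathcal D$, we have $G-\min G\ge A-\frac12\ge4\epsilon$. The function $G$ is $CA$-smooth and dissipative with $m=1/(2R^2)$ and $b=CA^2R^2$. Since $A,R\le K$, (3.1) bounds the Gibbs error by an absolute multiple of $\Lambda$. This is at most $\epsilon/2$ for large $C_1$.

**GLD finds the well.** As before, the duration of $k$ steps is $sk$. Until it enters $\mathcal D$, the chain agrees with the linear Gaussian chain obtained by setting $A=0$. After $k$ steps, that chain has variance of order $\min\{sk,R^2\}$ in each coordinate.

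Start it at any point of norm at most $K^2$. After duration $C\Lambda R^2$, its mean has norm at most $R$. From then on it lies in $\mathcal D$ with probability at least $cR^{-3}$ at each step. Its expected occupation time of $\mathcal D$ over the next duration $R^3$ is thus at least $c$. From any starting point, the expected occupation time over duration $R^3$ is at most
$$s\sum_{0\le k\le R^3/s}\min\big\{1,\ C(sk)^{-3/2}+CR^{-3}\big\}\le C.$$
By the strong Markov property, the chain hits $\mathcal D$ with probability at least $c$.

Next write $-\nabla\phi(x)=\varpi(x)x$, where $0\le\varpi\le C$. For the true chain, $x_k=y_k-v_*$ satisfies
$$x_{k+1}=\big(1-sA\varpi(x_k)-s/R^2\big)x_k-sv_*/R^2+\sqrt s\,\xi_k,\tag{C.1}$$
and the factor in parentheses lies in $[0,1]$. Over $\lceil1/s\rceil$ steps, deleting the term $sv_*/R^2$ changes the law by at most $1/R$ in total variation, by Pinsker's inequality.

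Without that term, $\|x_k\|$ is stochastically dominated by the norm of a Gaussian random walk. Indeed, $\|x+\sqrt s\,\xi\|$ is stochastically increasing in $\|x\|$. So from $\mathcal D$, the chain reaches $\|x_k\|\le1/8$ in these steps with probability at least $c$.

Each round of duration $C\Lambda R^3$ therefore succeeds with probability at least $c$, provided it starts at norm at most $K^2$. Since $\|y_{k+1}\|\le\|y_k\|+1+\|\xi_k\|$, this proviso fails with probability at most $K^{-20}$. For large $C_2$, some round succeeds except with probability $2K^{-20}$.

On $\|x\|\le1/2$, (C.1) is linear with $\varpi=2$. Started within $1/8$ of the origin, this linear chain has mean of norm at most $1/8+1/(2A)$ and coordinate variance at most $1/(2A)$. It stays within $1/4$ for all remaining steps, except with probability $CKe^{-cA}\le K^{-20}$.

In that case $G(y_K)-\min G\le A/16+1\le\epsilon/2$. The second moment of $G(y_K)-\min G$ is $O(K^4)$. So Cauchy–Schwarz gives $\mathbb EG(y_K)-\min G\le\epsilon$.

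**Query bound.** Apply Lemma D.1 to a single node. For a small $c_0$, reading at most $c_0n$ of its coins distinguishes its two signs with total variation at most $2\,\mathbb E|p-\frac12|\le1/10$.

Run an algorithm with at most $c_0n|\mathcal V|/10$ queries on the instance with all signs $-1$. By averaging, there is a $v_*$ for which the following event has probability at least $0.8$: at most $c_0n$ queries fall in $\mathcal D$, and the output lies outside $\mathcal D$. Changing $\theta_{v_*}$ to $1$ leaves this event with probability at least $0.7$. Hence some choice of coins defeats the algorithm. Finally, $n|\mathcal V|\ge cnR^3\ge c\sqrt n\,T/\Lambda^3$. ∎

## Appendix D Proof of Auxiliary Lemma

**Lemma D.1.** Let $g$ be the least integer that is at least $\sqrt N$ and has the parity of $N$. Give each of finitely many nodes, independently, a uniform sign $\theta_v$ and $N$ coins that are uniform in $\{\pm1\}^N$ subject to having sum $\theta_vg$. Suppose an algorithm adaptively reads at most $Q$ coins. Given its transcript, the signs are independent, and the posteriors $p_v=\mathbb P(\theta_v=1\mid\text{transcript})$ satisfy
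$$\mathbb E\sum_v(p_v-\tfrac12)^2\le CQ/N.$$

*Proof.* Fix the algorithm's random seed. The likelihood of a transcript factors over the nodes, which gives independence. If $N<600$, the bound holds because at most $Q$ nodes are touched. So assume $N\ge600$, in which case $g\le N/8$.

At most $8Q/N$ nodes have $N/8$ or more coins read, and each contributes at most $1/4$. Stop each posterior martingale when its node reaches that number of coins.

Before then, let $q_\pm$ be the conditional probability that a new coin of the node equals $1$, given $\theta_v=\pm1$. Both values lie in $[\frac14,\frac34]$, and $|q_+-q_-|\le2g/N$. With $\bar q=p_vq_++(1-p_v)q_-$, the increment of $p_v$ has conditional variance
$$\frac{p_v^2(1-p_v)^2(q_+-q_-)^2}{\bar q(1-\bar q)}\le\frac CN.$$
Each read changes only one posterior. Summing the variances over at most $Q$ reads completes the proof. ∎
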